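# WHEN DOES A CHANGING ENVIRONMENT ELIMINATE CONFOUNDED LEARNING?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who learns from the outcomes of his own actions can get stuck at a confounding belief. Keller and Rady showed in continuous time that random changes of the state need not free him. We show that in discrete time the matter is decided by the score of the noise density. We consider generic smooth problems with finitely many states, strongly concave pay-offs, interior myopic optima, and one signal with additive noise. If the score is unbounded above and below, as it is for normal noise, the long-run loss relative to full information is at most of the order of a positive power of the switching probability. This holds at every discount factor and for every optimal strategy. If the score is bounded on either side, there are two-state problems in the same class whose loss stays bounded away from zero. For the two-state Keller–Rady monopolist with normal noise and enough impatience or noise, we find the exact power.

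Keywords: Bayesian Learning, Incomplete Learning, Monopoly Experimentation

JEL classification: D83, C61, D42

## Introduction

This paper concerns an agent who learns about an unknown, occasionally changing reward function from the outcomes of his own actions. Such an agent may come to hold a *confounding belief*. The action he likes best under this belief produces the same distribution of outcomes in all the states he considers possible, so it teaches him nothing.

We ask three questions. Does a small probability of change release the agent? Does it do so quickly enough that he knows the state most of the time? And which feature of the problem decides this?

Keller and Rady (1997) answered the first question in the negative for a monopolist who faces two switching demand curves and Brownian noise. If he is sufficiently impatient, his belief is eventually trapped on one side of the confounding belief, and his long-run loss stays bounded away from zero however rarely demand changes. They concluded that state switching does not by itself remove incomplete learning. They also expected a discrete-time model to behave similarly, apart from infrequent and short excursions from the trap.

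Our main result is that, in discrete time and with normal noise, rare change does remove confounded learning. In every generic smooth problem with finitely many states, one noisy signal, strongly concave pay-offs and interior myopic optima, the long-run loss is at most $C\Lambda^\theta$ for some $\theta>0$, where $\Lambda$ scales the switching probabilities. The discount factor is arbitrary, the action may be multidimensional, and nothing is assumed about the regularity of the optimal policy. The state need not even change: it is enough that the agent believes each switch to have a small positive probability.

The relevant property of the normal density $f$ is that its score $-f'/f$ is unbounded in both directions. Among the smooth densities we consider, this property is necessary and sufficient for the loss to vanish in all such problems. With logistic or Student noise, for example, the Keller–Rady trap reappears in discrete time once the noise is large.

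A heuristic explains why. Near a confounding belief, the deviation $z$ from that belief evolves roughly as
$$z'=(1+a\zeta)z+\Lambda v,$$
where $\zeta$ is the realised score. If $1+a\zeta$ is always positive, Bayesian updating makes $|z|$ a martingale. Escape then takes about $1/\Lambda$ periods, which is the lifetime of a state. If the belief can overshoot, then $E|1+a\zeta|>1$, so a power $|z|^\kappa$ with $\kappa<1$ already grows in expectation. Escape then takes at most about $\Lambda^{-\kappa}$ periods, a vanishing fraction of that lifetime. For the two-state monopolist with normal noise and enough impatience or noise, we show that this calculation gives the exact exponent.

The general proof cannot follow the heuristic directly. Optimal policies may be discontinuous, so the coefficient $a$ need not exist. Moreover, states that have almost been ruled out keep regaining probability and disturbing the action. We meet the first difficulty with a lower bound on the informativeness of every optimal action, and the second with a Lyapunov function that gains whenever those states are being ruled out again.

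Confounded learning in an unchanging environment goes back to McLennan (1984) and Easley and Kiefer (1988); see also Aghion, Bolton, Harris and Jullien (1991). The inability of beliefs to jump past the confounding belief is the mechanism in McLennan's paper and in Harrison, Keskin and Zeevi (2012). It is not needed when the state is fixed, where local stability is governed by the expected logarithm of the multiplier; see Smith and Sørensen (2000) and Loertscher and McLennan (2012). Kaji, Kandori and Yamamoto (2026) obtain incomplete learning under optimal policies in a fixed normal regression at every discount factor. Known remedies include patience (Fudenberg and He, 2026) and, in social learning, pay-off shocks (Wang, 2021). We hold preferences fixed.

Apart from Keller and Rady, the closest paper is Kiefer (1989), who studies the discrete-time model with two switching demand curves numerically. Rustichini and Wolinsky (1995) and Lévy, Pęski and Vieille (2024) find losses that survive rare change in models with finitely many actions.

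Some of our tools are familiar. The moment equation for the exponent is that of Kesten (1973) and Goldie (1991) for random linear recursions. Frick, Iijima and Ishii (2023) use fractional powers as Lyapunov functions for beliefs. Lemma 3.1 rests on an envelope argument of the kind in Milgrom and Segal (2002). The term $\Lambda\log(1/\Lambda)$ in our bounds is the usual order of the filtering error (Khasminskii and Zeitouni, 1996).

Sections 1 to 3 present the model, the evolution of beliefs and the Bellman equation. Section 4 contains the main theorem. Section 5 gives the converse and the exact exponent, and Section 6 concludes. The technical estimates are in the appendices.

## 1 The Model

Time is discrete. The state $k_t$ lies in a finite set and follows a Markov chain with
$$\Pr(k_{t+1}=j\mid k_t=k)=\Lambda A_{kj}\qquad (j\ne k).$$
The fixed matrix $A$ has non-negative off-diagonal entries and zero row sums, and $\Lambda>0$ is small.

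In each period the agent chooses $q_t$ from a compact convex subset $Q$ of a Euclidean space. His expected pay-off in state $k$ is $R_k(q_t)$. All he learns about the state is the real-valued signal, or price,
$$P_t=p_{k_t}(q_t)+\sigma\xi_t .$$
Here $\sigma>0$, and the $\xi_t$ are i.i.d. with density $f$ and independent of the states. He maximises $(1-\delta)E\sum_t\delta^tR_{k_t}(q_t)$, where $0\le\delta<1$.

For a belief $\pi$, let $R(\pi,q)=\sum_k\pi_kR_k(q)$. Let $q^m(\pi)$ be its maximiser and $m(\pi)$ its maximum. Two assumptions are maintained throughout.

**Assumption 1** *The functions $p_k$ and $R_k$ are $C^2$ on a neighbourhood of $Q$, each $R_k$ has a negative definite Hessian, and $q^m(\pi)$ is interior to $Q$ for all $\pi$.*

**Assumption 2** *The density $f$ is positive and $C^2$, with $I_f=\int (f')^2/f<\infty$ and $\int|f''|<\infty$.*

The *score* is $\zeta=-f'/f$, and $E\zeta(\xi)=0$. We say that the score is *unbounded* if $\sup\zeta=+\infty$ and $\inf\zeta=-\infty$.

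The leading example is the *linear monopoly*, in which $q$ is a quantity, $p_k(q)=\alpha_k-\beta_kq$ and $R_k(q)=qp_k(q)$, with $\alpha_k,\beta_k>0$.

Write $\langle X\rangle_T=T^{-1}\sum_{t<T}EX_t$ and $m_k=\max_qR_k(q)$. The average loss relative to full information is
$$L_T=\big\langle m_{k_t}-R_{k_t}(q_t)\big\rangle_T=\Big\langle \sum_k\pi_{t,k}m_k-R(\pi_t,q_t)\Big\rangle_T ,$$
where $\pi_t$ is the belief at the start of period $t$. The *long-run loss* is $\limsup_TL_T$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\Lambda$, the prior or the strategy. By Assumption 1, $q^m$ is $C^1$ and
$$m(\pi)-R(\pi,q)\ge c|q-q^m(\pi)|^2. \tag{1}$$

## 2 Beliefs

Given the action, let $f_k$ be the density of the price in state $k$, and put $\bar f=\sum_k\pi_kf_k$. The belief moves in two steps:
$$\pi_k^+=\pi_kf_k(P)/\bar f(P),\qquad \pi'=\pi^++\Lambda\pi^+A .$$
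We use the superscripts $+$ and $'$ in the same way for functions of the belief. One-period expectations are conditional on the history, including the current action. In particular, $E\pi^+=\pi$.

Assumption 2 gives
$$\|f_i-f_j\|_1\le C|p_i-p_j|,\qquad c(p_i-p_j)^2\le\int\big(\sqrt{f_i}-\sqrt{f_j}\big)^2\le\frac{I_f(p_i-p_j)^2}{4\sigma^2}. \tag{2}$$
The upper bounds follow by integrating $f'$ and $(\sqrt f)'$. The lower bound follows from Fatou's lemma for small price differences, and from continuity for the others. We measure the spread of expected prices by
$$G_r(\pi,q)=\sum_{i,j}\pi_i\pi_j|p_i(q)-p_j(q)|^r\qquad(r=1,2).$$

### 2.1 Confounding Beliefs

A belief $\hat\pi$ whose support $S$ has at least two elements is *confounding* if $p_k(q^m(\hat\pi))$ is the same for all $k\in S$. Fix $j\in S$ and let $\Gamma_S(q)=(p_k(q)-p_j(q))_{k\in S\setminus\{j\}}$. Let $\Delta(S)$ be the set of beliefs carried by $S$.

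**Definition** *The problem is* regular *if the following conditions hold.*

*(i) If $\pi$ is degenerate or confounding, no state outside its support has the same expected price at $q^m(\pi)$ as the states inside.*

*(ii) At each confounding belief, the map $\Gamma_S\circ q^m:\Delta(S)\to\mathbb R^{|S|-1}$ has a non-singular derivative.*

*(iii) At each confounding belief, the restriction of $\hat\pi A$ to $S$ is not a scalar multiple of $\hat\pi$.*

With two states, (iii) is Keller and Rady's assumption that the confounding belief is not the invariant belief.

**Proposition 2.1 (Regularity is Generic)** *Conditions (i) and (ii) hold after adding almost any constants to the functions $p_k$. In the linear monopoly, they hold whenever no three demand curves share a point and no curve passes through another's monopoly point. Under (i) and (ii) there are finitely many confounding beliefs, and (iii) holds for almost every $A$.*

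PROOF: Conditions (i) and (ii) say that, for each $S$, zero is neither a critical value of $\Gamma_S\circ q^m$ nor the image of a boundary point of $\Delta(S)$. Both sets of values are null, the first by Sard's theorem. Adding constants translates the map, which proves the first claim.

In the linear monopoly, the stated conditions give (i) and $|S|=2$. Along an edge of the simplex, $q^m$ is a ratio of affine functions, so it is either constant or has a non-vanishing derivative. On an edge with a confounding belief, constancy would put the intersection of the two curves at their monopoly points. This gives (ii).

A limit of confounding beliefs with support $S$ has support $S$ by (i), and is isolated among them by (ii). So they are finite in number. For each of them, (iii) excludes a proper linear subspace of the matrices with zero row sums. ■

### 2.2 Local Coordinates

Fix a confounding belief $\hat\pi$ with support $S$, and put $\hat q=q^m(\hat\pi)$. Let $\nu=\pi(\cdot\mid S)$ and define
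$$y=1-\pi(S),\qquad z=\nu-\hat\pi,\qquad x=(1-y)z,\qquad s=\max_{i,j\in S}|p_i(q)-p_j(q)| .$$
Both $x$ and $y$ are affine in $\pi$. We work in the neighbourhoods
$$U_\rho=\{\pi:\ y<\rho,\ |z|<\rho\},\qquad \rho\le\tfrac12\min_{k\in S}\hat\pi_k .$$
Let $\Pr_S$ and $E_S$ refer to the price density $f_S=\sum_{k\in S}\nu_kf_k$, and put $D=z^+-z$. By Bayes' rule,
$$E_SD=0,\qquad E[(1-y^+)g]=(1-y)E_S\,g \tag{3}$$
for every non-negative function $g$ of the price.

## 3 The Bellman Equation

The value function solves
$$u(\pi)=\max_{q\in Q}J(\pi,q),\qquad J(\pi,q)=(1-\delta)R(\pi,q)+\delta EW(\pi^+),$$
where $W(\pi)=u(\pi+\Lambda\pi A)$. Let $O(\pi)$ be the set of maximisers. A strategy is *optimal* if $q_t\in O(\pi_t)$ almost surely for all $t$. It may be randomised and history-dependent.

The pay-off from a fixed strategy is linear in the prior. Hence $W(\pi)=\max_{v\in\mathcal V}\pi\cdot v$ for a compact set $\mathcal V$ of vectors with entries bounded by $\|R\|=\max_{k,q}|R_k(q)|$. So $W$ is convex and Lipschitz, uniformly in $\Lambda$. By (2), the value of information $V(\pi,q)=EW(\pi^+)-W(\pi)$ satisfies
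$$0\le V(\pi,q)\le CE|\pi^+-\pi|\le CG_1(\pi,q). \tag{4}$$

**Lemma 3.1** *Let $q\in O(\pi)$. Then*
$$c|q-q^m(\pi)|^2\le m(\pi)-R(\pi,q)\le CG_1(\pi,q). \tag{5}$$
*If $q$ is interior to $Q$, then for every $q^\circ\in Q$,*
$$|q^\circ-q^m(\pi)|^2\le C|q-q^\circ|^2+CG_1(\pi,q^\circ). \tag{6}$$

PROOF: Comparison with the myopic action gives $J(\pi,q)\ge(1-\delta)m(\pi)+\delta W(\pi)$. With (1) and (4), this proves (5).

Choose a measurable $v(P)\in\mathcal V$ that attains $W(\pi^+)$ after action $q$ and price $P$. Keep this continuation fixed and vary the action:
$$\phi(\tilde q)=(1-\delta)R(\pi,\tilde q)+\frac\delta\sigma\sum_k\pi_k\int f\Big(\frac{P-p_k(\tilde q)}\sigma\Big)v_k(P)\,dP .$$
Since $f'$ and $f''$ are integrable, the second derivatives of $\phi$ are bounded by a constant. Moreover $\phi\le J(\pi,\cdot)$, with equality at $q$. So $q$ is an interior maximiser of $\phi$, and
$$J(\pi,q^\circ)\ge\phi(q^\circ)\ge(1-\delta)m(\pi)+\delta W(\pi)-C|q-q^\circ|^2 .$$
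The left-hand side equals $(1-\delta)R(\pi,q^\circ)+\delta W(\pi)+\delta V(\pi,q^\circ)$. Now apply (1) and (4). ■

The next result is our substitute for a differentiable policy. An optimal action separates the states in $S$ at least in proportion to $|z|$, unless the other states have probability of order $|z|^2$ or more.

**Proposition 3.1 (Minimal Informativeness)** *In a regular problem there is a constant $C$ such that, for all small $\rho$, all $\pi\in U_\rho$ and all $q\in O(\pi)$,*
$$|q-\hat q|^2\le C(s+\rho),\qquad |z|^2\le C(s^2+y).$$

PROOF: We have $G_1(\pi,q)\le s+Cy$ and $|q^m(\pi)-\hat q|\le C\rho$, so (5) gives the first inequality.

The second is trivial when $s$ exceeds a fixed small number. Otherwise $q$ is close to $\hat q$, and hence interior. By (ii), $\Gamma_S$ has a surjective derivative at $\hat q$. The implicit function theorem then provides $q^\circ\in Q$ with $\Gamma_S(q^\circ)=0$ and $|q-q^\circ|\le Cs$. As $G_1(\pi,q^\circ)\le Cy$, inequality (6) gives $|q^\circ-q^m(\pi)|^2\le C(s^2+y)$. Using (ii) again,
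$$|z|\le C|\Gamma_S(q^m(\nu))|\le C|q^m(\nu)-q^\circ|\le C\big(|q^m(\pi)-q^\circ|+y\big).\qquad■$$

## 4 Learning under Rare Change

**Theorem 4.1** *Suppose that the problem is regular and the score is unbounded. For every $\delta\in[0,1[$ there are positive constants $\theta$, $C$ and $\Lambda_0$ such that*
$$L_T\le C\Lambda^\theta\qquad\text{and}\qquad\big\langle1-\max_k\pi_k\big\rangle_T\le C\Lambda^\theta$$
*for all $0<\Lambda\le\Lambda_0$, all $T\ge1/\Lambda$, every prior and every optimal strategy.*

The second quantity is the frequency with which the state the agent finds most likely is not the true one.

PROOF: Surround each confounding belief by a small neighbourhood $U_\rho$. Let $\bar\tau$ bound the expected time needed to leave any one of them, conditional on any history. We show that
$$L_T\le C\big\langle1-\max_k\pi_k\big\rangle_T\le C\Lambda\big(\bar\tau+\log(1/\Lambda)\big). \tag{7}$$
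Proposition B.1 allows us to take $\bar\tau=C\Lambda^{\theta-1}$ with $0<\theta<1$, and the theorem follows.

The first inequality in (7) holds by (5), because $G_1$ and $\sum_k\pi_km_k-m(\pi)$ are both at most $C(1-\max_k\pi_k)$.

Next we bound the time spent near a confounding belief. Summing the inequality $E|\pi'|^2-|\pi|^2\ge E|\pi^+-\pi|^2-C\Lambda$ over time gives $\langle|\pi^+-\pi|^2\rangle_T\le C\Lambda$. Take a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $U_{\rho/2}$ and to 0 outside $U_\rho$. By Taylor's formula,
$$E[\chi(\pi)-\chi(\pi')]\le C\big(E|\pi^+-\pi|^2+\Lambda\big).$$
Say that a *visit* begins when the belief is in $U_{\rho/2}$ and no visit is under way, and ends when the belief next leaves $U_\rho$. The decrements of $\chi$ sum to 1 over a completed visit, and to a non-negative number over an unfinished one. The expected number of visits begun before $T$ is therefore at most $1+C\Lambda T\le C\Lambda T$. Hence
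$$\langle\mathbf 1_{U_{\rho/2}}\rangle_T\le C\Lambda\bar\tau .$$

For the remaining periods we use the entropy $H(\pi)=-\sum_k\pi_k\log\pi_k$. Relative entropy dominates squared Hellinger distance, so the triangle inequality and (2) give
$$H(\pi)-EH(\pi^+)=\sum_i\pi_i\int f_i\log\frac{f_i}{\bar f}\ \ge\ \frac14\sum_{i,j}\pi_i\pi_j\int\big(\sqrt{f_i}-\sqrt{f_j}\big)^2\ \ge\ cG_2 .$$
Since $|H(\pi')-H(\pi^+)|\le C\Lambda\log(1/\Lambda)$, we obtain
$$\langle G_2\rangle_T\le C\Lambda\log(1/\Lambda). \tag{8}$$

It remains to show that $1-\max_k\pi_k\le CG_2(\pi,q)$ for $q\in O(\pi)$ and $\pi$ outside the sets $U_{\rho/2}$. If not, there is a convergent sequence $(\Lambda_n,\pi_n,q_n)$ of such points along which $G_2/(1-\max_k\pi_k)\to0$. The limit satisfies $G_1(\pi,q)=0$, so $q=q^m(\pi)$ by (5). Thus $\pi$ is confounding or degenerate. The former is excluded by the position of the $\pi_n$. In the latter case, (i) keeps the ratio away from zero for large $n$, a contradiction. ■

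The conclusion persists when the change exists only in the agent's mind.

**Corollary 4.1 (An Unchanging Environment)** *Add to the hypotheses of Theorem 4.1 that all off-diagonal entries of $A$ are positive and that the prior has full support. Let the agent update and act optimally for a parameter $0<\Lambda\le\Lambda_0$, while the state is in fact $k$ forever. Then, with $E_k$ denoting the true expectation,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E_k[m_k-R_k(q_t)]\le C\Lambda^\theta .$$

PROOF: Divide time into blocks of length $\lceil1/\Lambda\rceil$. If a block starts at belief $\pi$, the agent assigns probability at least $c\pi_k$ to the state being $k$ throughout the block. Conditional on this event, play has its true distribution. Losses are non-negative in every state, so Theorem 4.1 bounds the true expected average loss in the block by $C\Lambda^\theta/\pi_k$.

There are constants $c_1,C_1>0$ with $\pi_k'\ge(1-C_1\Lambda)\pi_k^++c_1\Lambda$. Also $E_k[1/\pi_k^+]=1/\pi_k$. Convexity of the reciprocal gives
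$$E_k[1/\pi_k']\le(1-C_1\Lambda)/\pi_k+C_1\Lambda\cdot C_1/c_1 .$$
Hence $\limsup_tE_k[1/\pi_{t,k}]\le C_1/c_1$. ■

## 5 Two Demand Curves

We now take the linear monopoly with the two states of Keller and Rady. Let $\Delta\alpha=\alpha_1-\alpha_0$ and $\Delta\beta=\beta_1-\beta_0$ be positive, and let the curves cross at a quantity $\hat q$ with $q^m(1)<\hat q<q^m(0)$. The belief $\pi$ is now the probability of state 1, and
$$\pi'=(1-\Lambda)\pi^++\Lambda\tilde\pi,\qquad \tilde\pi\in\,]0,1[\,\setminus\{\hat\pi\}.$$
This problem is regular. We write $z=\pi-\hat\pi$, which changes the earlier $|z|$ only by a constant factor. With $\beta(\pi)=(1-\pi)\beta_0+\pi\beta_1$ and $\hat m=m(\hat\pi)$,
$$R(\pi,\hat q+e)=\hat m-\Delta\alpha\,ze-\beta(\pi)e^2,\qquad q^m(\pi)-\hat q=-\frac{\Delta\alpha\,z}{2\beta(\pi)}. \tag{9}$$
Let $d=(p_1(q)-p_0(q))/\sigma=-\Delta\beta(q-\hat q)/\sigma$.

Appendices C and D provide an $\epsilon_0>0$, depending only on the demand curves, $Q$ and $f$, for which we can control the optimal policy under the condition
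$$\frac{\delta}{(1-\delta)\sigma^2}\le\epsilon_0 . \tag{10}$$
A myopic agent satisfies (10) at every noise level. By Proposition C.1, (10) implies that every optimal quantity satisfies $|q-q^m(\pi)|\le\frac12|q^m(\pi)-\hat q|$. Hence $d$ has the sign of $z$, and
$$\frac{\Delta\alpha\Delta\beta}{4\beta_1\sigma}|z|\le|d|\le\frac{3\Delta\alpha\Delta\beta}{4\beta_0\sigma}|z|. \tag{11}$$

### 5.1 Bounded Scores

**Theorem 5.1 (The Trap)** *Suppose that the score is bounded below and $(1-\delta)\sigma^2$ is sufficiently large. For every $\Lambda\in\,]0,1[$, every prior and every optimal strategy, the belief is eventually confined, almost surely, to the side of $\hat\pi$ that contains $\tilde\pi$. Moreover,*
$$\liminf_TL_T\ge\min\{(1-\tilde\pi)(m_0-\hat m),\ \tilde\pi(m_1-\hat m)\}>0 .$$

PROOF: A large value of $(1-\delta)\sigma^2$ gives both (10) and a large $\sigma$. Let $\zeta\ge-B$. Bayes' rule changes the log-odds of state 1 by $\int_{t-d}^t\zeta$, where $t=(P-p_0(q))/\sigma$. Since $d$ has the sign of $z$, the log-odds move towards those of $\hat\pi$ by at most $B|d|$. Their distance from those of $\hat\pi$ is at least $4|z|$. By (11), $z^+$ therefore has the sign of $z$ when $\sigma$ is large.

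Suppose that $\tilde\pi>\hat\pi$; the other case is symmetric. The set $\{z\ge0\}$ is then absorbing. Outside it, $Ez'\ge z+\Lambda(\tilde\pi-\hat\pi)$, so it is reached in finite expected time. From then on $q\le\hat q<q^m(0)$, and the agent loses at least $m_0-\hat m$ whenever the state is 0. The probability of that state tends to $1-\tilde\pi$. ■

**Corollary 5.1 (Dichotomy)** *Fix $\delta\in[0,1[$ and a density $f$ satisfying Assumption 2. The long-run loss of optimal strategies tends to zero with $\Lambda$ in every regular problem, at every $\sigma$, if and only if the score is unbounded above and below.*

PROOF: Sufficiency is Theorem 4.1. If $\zeta$ is bounded below, use Theorem 5.1. If $\zeta$ is bounded above, keep the monopoly pay-offs and replace each $p_k$ by $-p_k$. This regular problem is equivalent to the monopoly with noise $-\xi$, whose score is bounded below. ■

Condition (iii) cannot simply be dropped from Theorem 4.1. If $\tilde\pi=\hat\pi$ and (10) holds, an agent with prior $\hat\pi$ chooses $\hat q$ forever.

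### 5.2 The Exact Exponent

Let the noise be standard normal, and define
$$a_0=\frac{\hat\pi(1-\hat\pi)\Delta\alpha\Delta\beta}{2\beta(\hat\pi)\sigma},\qquad a=\frac{2a_0}{1+\sqrt{1-4\delta a_0^2/(1-\delta)}},\qquad \mathcal M(\kappa)=E|1+a\xi|^\kappa . \tag{12}$$
Appendix D shows that $a$ is real under (10). The function $\mathcal M$ is strictly convex, with $\mathcal M(0)=1<\mathcal M(1)$. If $E\log|1+a\xi|<0$, let $\kappa^*$ be the unique solution of $\mathcal M(\kappa)=1$ in $]0,1[$. Otherwise let $\kappa^*=0$.

**Theorem 5.2** *Suppose that the noise is normal and (10) holds. For every $\eta>0$ and all sufficiently small $\Lambda>0$,*
$$\Lambda^{1-\kappa^*+\eta}\le\liminf_TL_T\le\limsup_TL_T\le\Lambda^{1-\kappa^*-\eta}$$
*for every prior and every optimal strategy.*

PROOF: *Upper bound.* Fix $\kappa\in\,]\kappa^*,1[$, so that $\mathcal M(\kappa)>1$. By Proposition D.1, there are small $\rho,\gamma>0$ such that $E|z'|^\kappa\ge(1+\gamma)|z|^\kappa$ whenever $\Lambda/\rho\le|z|<\rho$. Fix a small $\iota>0$. Apply Lemma B.3 with $F=|z|^\kappa$, $w=\Lambda^{1-\iota}$ and $h$ a small multiple of $w^\kappa$. This gives $\bar\tau\le Cw^{1-\kappa}/\Lambda$. By (7), the long-run loss is at most $C\Lambda^{(1-\iota)(1-\kappa)}$. Now take $\kappa$ close to $\kappa^*$ and $\iota$ close to 0.

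*Lower bound.* Take $T\ge\Lambda^{-3}$. The boundary terms in the sums below are then $O(\Lambda^3)$ and can be absorbed. The expected loss in a period is at least
$$(1-\pi)m_0+\pi m_1-m(\pi)=\pi(1-\pi)\,\frac{\beta_0\beta_1[q^m(0)-q^m(1)]^2}{\beta(\pi)}\ \ge\ c\,\pi(1-\pi). \tag{13}$$
Averaging the identity $E(\pi'-\tilde\pi)^2=(1-\Lambda)^2[(\pi-\tilde\pi)^2+ED^2]$ gives
$$\langle D^2\rangle_T\ge2\Lambda\langle(\pi-\tilde\pi)^2\rangle_T-O(\Lambda^3)\ge c\Lambda,$$
since by Theorem 4.1 the belief is usually close to 0 or 1. As $ED^2\le\pi(1-\pi)$, we have $L_T\ge c\Lambda$. This settles the case $\kappa^*=0$.

Now let $0<\kappa<\kappa^*$, so that $\mathcal M(\kappa)<1$. For normal noise,
$$ED^2=\pi^2(1-\pi)^2\int\frac{(f_1-f_0)^2}{\bar f}\le2\pi^2(1-\pi)^2(e^{d^2}-1)\le C\pi(1-\pi)G_2 .$$
Let $Z=\{\pi:\pi(1-\pi)\ge c_2/\log(1/\Lambda)\}$. For small $c_2$, this inequality and (8) imply $\langle D^2\mathbf 1_Z\rangle_T\ge c\Lambda$.

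Put $g=\min(|z|,\rho)^\kappa$ with $\rho$ small. For $|z|<\rho$ we have
$$Eg'-g\le-c|z|^\kappa+C\Lambda^\kappa\le-cED^2+C\Lambda^\kappa . \tag{14}$$
The first inequality follows from Proposition D.1 if $|z|\ge\Lambda/\rho$, and from $E|z'|\le C\Lambda$ otherwise. The second uses $ED^2\le Cz^2$, a consequence of (11).

For $|z|\ge\rho$, the function $g$ is at its maximum and cannot increase. If in addition $\pi\in Z$, the log-odds are $O(\log\log(1/\Lambda))$. Given the state, their increment is normal with mean $\pm d^2/2$ and variance $d^2$, and $|d|$ lies between two positive constants by (11). Hence $|z'|\le\rho/2$ with probability at least
$$\omega=\exp\{-C(\log\log(1/\Lambda))^2\}=\Lambda^{o(1)} .$$
In all cases, therefore,
$$Eg'-g\le-c\,\omega\,\mathbf 1_Z\,ED^2+C\Lambda^\kappa\mathbf 1_{\{|z|<\rho\}} .$$
Averaging gives $\langle\mathbf 1_{\{|z|<\rho\}}\rangle_T\ge c\,\omega\Lambda^{1-\kappa}$. By (13), $L_T\ge c\,\omega\Lambda^{1-\kappa}$. Finally, take $\kappa$ close to $\kappa^*$. ■

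### 5.3 No State Switching, and Short Periods

If $\kappa^*>0$, inequality (14) also holds at $\Lambda=0$, where it makes $g$ a supermartingale. From any prior with $|z|<\rho$, the belief then stays in $\{|z|<\rho\}$ and converges to $\hat\pi$ with probability at least $1-(|z|/\rho)^\kappa$. So the long-run loss is positive at $\Lambda=0$, although it tends to zero as $\Lambda\downarrow0$.

To compare with continuous time, let periods have length $\Delta t$. Put $\delta=e^{-r\Delta t}$ and replace $\sigma$ by $\sigma/\sqrt{\Delta t}$. Condition (10) then holds for every $\Delta t$ as soon as $r\sigma^2\ge1/\epsilon_0$. For large $r\sigma^2$, Propositions 4.2 and 4.3 of Keller and Rady (1997) eventually confine the continuous-time monopolist to one side of $\hat q$ at every positive switching intensity. His loss therefore stays bounded away from zero as switching becomes rare. For every $\Delta t>0$, by contrast, the loss vanishes in that limit.

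It does so slowly when periods are short. Here $a$ is of order $\sqrt{\Delta t}$. Let $\varphi$ be the standard normal density. As $a\to0$,
$$\mathcal M(1)-1=2E\max(a\xi-1,0)\sim2a^3\varphi(1/a),$$
while $\mathcal M'(\kappa)=(\kappa-\frac12)a^2+o(a^2)$ uniformly on $[\frac12,1]$. Hence $1-\kappa^*\sim4a\varphi(1/a)$. The exponent is positive but exponentially small in $1/\Delta t$. This is consistent with Keller and Rady's expectation about short periods at a *fixed* switching intensity.

## 6 Conclusion

In regular problems with finitely many states and an unbounded score, confounded learning does not survive rare change, whatever the agent's discount factor. It can survive when a single observation cannot carry the belief past the confounding belief. A bounded score can produce this situation, and continuous sample paths produce it in the two-state Brownian model. Normal noise therefore has opposite long-run implications in discrete and in continuous time.

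We have identified the exact exponent only for two linear demand curves with normal noise under condition (10). Its value for more patient agents, and the case of a continuum of states, are not settled here.

## Appendix

Appendices A and B maintain the hypotheses of Theorem 4.1 and the notation of Section 2.2. Appendices C and D concern the model of Section 5.

## A One Step of the Belief Process

**Lemma A.1** *The following hold for $\pi\in U_\rho$ and all $q\in Q$, with constants independent of $\rho$.*

*(a) $E_S|D|^2\le Cs^2$.*

*(b) There is $c_0>0$ with $\Pr_S(|D|\ge c_0s)\ge c_0$.*

*(c) For each $\eta>0$ there is $M>1$ such that, whenever $0<|z|<1/M$ and $s\ge\eta|z|$,*
$$E_S\min\big(|z^+|/|z|,\,M\big)\ge1+1/M .$$

PROOF: We have $D_k=\sum_{j\in S}\nu_k\nu_j(f_k-f_j)/f_S$, and $f_S\ge\nu_k\nu_j(f_k+f_j)$ for $j\ne k$. Part (a) follows from (2) and the inequality $(f_k-f_j)^2/(f_k+f_j)\le2(\sqrt{f_k}-\sqrt{f_j})^2$.

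Consider any sequence $(\nu_n,q_n)$ with $s_n>0$. Along a subsequence it converges to some $(\nu,q)$ with all $\nu_k>0$, and the densities $f_S$ converge pointwise. We claim that, along a further subsequence, $D_n/s_n$ converges pointwise to a continuous function $Y$ of the price that is not identically zero.

If $\lim s_n>0$, this is clear. If $s_n\to0$, fix $j\in S$ and let $(p_k(q_n)-p_j(q_n))/s_n\to\gamma_k$. The $\gamma_k$ are not all equal, and the mean value theorem gives
$$Y(P)=e\,\zeta\Big(\frac{P-p_j(q)}\sigma\Big),\qquad e_k=\frac{\nu_k}\sigma\Big(\gamma_k-\sum_i\nu_i\gamma_i\Big),\qquad e\ne0 .$$

If (b) failed, there would be a sequence with $\Pr_S(|D_n|\ge s_n/n)<1/n$. This contradicts Fatou's lemma on $\{Y\ne0\}$.

If (c) failed, take a counterexample for each $M=n$. Then $z_n\to0$, and we may assume that $z_n/s_n$ converges to some $b$. If $b=0$, Fatou's lemma shows that the expectations tend to infinity. If $b\ne0$, then $s_n\to0$, and their lower limit is at least $E|b+e\zeta(\xi)|/|b|$. Now
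$$|b+e\zeta|\ge(b+e\zeta)\cdot b/|b|,$$
and the right-hand side has mean $|b|$. The inequality is strict with positive probability. Indeed, if $e\cdot b=0$, it is strict whenever $\zeta\ne0$. Otherwise the unbounded score makes the right-hand side negative with positive probability. So the lower limit exceeds 1 in every case, a contradiction. ■

Part (c) is the only place where the unbounded score is used.

## B Leaving a Confounding Belief

The belief escapes in two stages. State switching first carries it a small distance $w$ from $\hat\pi$, and overshooting then amplifies that distance. All bounds are conditional on an arbitrary history.

**Lemma B.1** *If $\rho$, $w$ and $\Lambda/w$ are sufficiently small, the expected time to leave $\Omega=\{\pi\in U_\rho:|z|<w\}$ is at most $Cw/\Lambda$, whatever the actions.*

PROOF: By (iii), the vector $v=(\hat\pi A)|_S-(\hat\pi A)(S)\,\hat\pi$ is non-zero. For a constant $N\ge8$ to be chosen, define
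$$\psi(b)=\sqrt{1+\big|b+4v/|v|\big|^2},\qquad \Phi(\pi)=(1-y)\min\{\psi(z/w),N\},$$
with $\Phi=0$ when $y=1$. The function $\psi$ is convex and 1-Lipschitz. For $|b|\le1$ and all $b_1$,
$$\psi(b)<6,\qquad\psi(b+b_1)\ge\psi(b)+\nabla\psi(b)\cdot b_1+c\min(|b_1|^2,1).$$
For $|b|\le3$ we have $\psi(b)<8$ and $\nabla\psi(b)\cdot v\ge|v|/8$.

Let $\pi\in\Omega$, and suppose first that $c_0s\le3w$. By (3) and Lemma A.1(b),
$$E_S\psi(z^+/w)-\psi(z/w)\ge cs^2/w^2 .$$
Truncation at $N$ reduces the expectation by at most
$$E_S\max\{|D|/w-(N-6),0\}\le\frac{Cs^2}{(N-6)w^2}.$$
Fix $N$ large. Then (3) gives
$$E\Phi(\pi^+)-\Phi(\pi)\ge cs^2/w^2. \tag{B.1}$$

Now consider the switching step. For $w\le1/N$, the function $\Phi$ is Lipschitz on the simplex with constant $C/w$, so $\Phi(\pi')-\Phi(\pi^+)\ge-C\Lambda/w$ always.

Fix a small $\rho_1>0$ and consider the event $\{y^+\le\rho_1,\ |z^+|\le2w\}$. On it, as the belief moves along the segment from $\pi^+$ to $\pi'$ in unit time, $|z|$ stays below $3w$ and the velocity of $z$ is within $\Lambda|v|/16$ of $\Lambda v$. The factor $1-y$ changes by $O(\Lambda)$. So $\Phi(\pi')-\Phi(\pi^+)\ge c\Lambda/w$ on this event. By Markov's inequality, (3) and Lemma A.1(a), its complement has probability at most $\rho/\rho_1+Cs^2/w^2$. Therefore
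$$E[\Phi(\pi')-\Phi(\pi^+)]\ge\frac\Lambda w\Big(c-C\rho-C\frac{s^2}{w^2}\Big).$$
Adding (B.1) yields $E\Phi(\pi')-\Phi(\pi)\ge c\Lambda/w$ when $\rho$ and $\Lambda/w$ are small.

Suppose instead that $c_0s>3w$. By Lemma A.1(b), $|z^+|\ge2w$ with probability at least $c_0/2$. In that event either $\pi'\notin U_\rho$, or $|z'|\ge2w-C\Lambda\ge w$. Either way, the belief leaves $\Omega$.

It follows that the bounded function $\Phi+(2(N+1)/c_0)\mathbf 1_{\Omega^c}$ rises in expectation by at least $c\Lambda/w$ in every period that starts in $\Omega$. Optional stopping completes the proof. ■

For $0<\mu\le1/6$, define
$$F_\mu(\pi)=|x|^{1-\mu}\,(y+|x|^2)^{-\mu},$$
with $F_\mu=0$ when $x=0$. Note that $F_\mu\le|x|^{1-3\mu}\le2$.

**Lemma B.2** *There are $\mu\in\,]0,1/6]$ and $\gamma>0$ such that the following holds for all sufficiently small $\rho$ and $\Lambda$, with $w=\Lambda^{1/5}$. If $\pi\in U_\rho$, $|x|\ge w^2$ and $q\in O(\pi)$, then*
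$$EF_\mu(\pi')\ge(1+\gamma)F_\mu(\pi).$$

PROOF: Put
$$X=\frac{|x'|}{|x|},\qquad Y=\frac{y'+|x'|^2}{y+|x|^2},\qquad N=\frac{y'}{y+|x|^2}.$$
Then $F_\mu(\pi')/F_\mu(\pi)=X(XY)^{-\mu}$ and $Y\le N+X^2$. The switching step changes $x$ and $y$ by $O(\Lambda)$, and $\Lambda/|x|^2\le w$. Since $Ex^+=x$ and $Ey^+=y$, we have
$$EX\ge1-Cw,\qquad EN\le2 .$$
We distinguish two cases by means of a small constant $\eta>0$. Case 1 fixes $\eta$ independently of $\mu$, and Case 2 then fixes $\mu$.

*Case 1: $s<\eta|z|$.* For small $\eta$, Proposition 3.1 gives $|z|^2\le Cy$ and $|q-\hat q|^2\le C\rho$. In particular, $\lambda=y/(y+|x|^2)\ge c$.

Let $f_{S^c}$ be the price density conditional on the state being outside $S$. Let $\hat f$ be the common price density of the states in $S$ at $\hat q$. By (i), $\hat f$ is not a mixture of the densities of the other states at $\hat q$, since distinct translates of a density are linearly independent (take Fourier transforms). These mixtures form a compact set. Hence, for small $\rho$,
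$$E|y^+/y-1|=\|f_{S^c}-\bar f\|_1\ge c .$$
The variable $Y_0=\lambda y^+/y+1-\lambda$ has mean 1, so the Cauchy–Schwarz inequality gives
$$1-E\sqrt{Y_0}=\tfrac12E(\sqrt{Y_0}-1)^2\ge\tfrac18\big(E|Y_0-1|\big)^2\ge c_1>0 .$$
The constant $c_1$ does not depend on $\eta$ or $\rho$ once these are small.

Next, $x^+-x=(1-y^+)D+(y-y^+)z$ and $E(y-y^+)^2\le y$. By (3) and Lemma A.1(a),
$$E(X-1)^2\le C(\eta^2+\rho+w^2).$$
Also $E|Y-Y_0|\le Cw+E|X^2-1|$. We can thus fix $\eta$ so small that, for small $\rho$ and $w$, Hölder's inequality gives
$$E[X^{6/5}Y^{1/5}]\le(EX^2)^{3/5}(E\sqrt Y)^{2/5}\le1-c_1/5 .$$
Since $t^{-\mu}\ge1-\mu\log t\ge1-5\mu(t^{1/5}-1)$,
$$E[X(XY)^{-\mu}]\ge(1+5\mu)EX-5\mu(1-c_1/5)\ge1+c_1\mu-Cw .$$

*Case 2: $s\ge\eta|z|$.* Take $M$ from Lemma A.1(c), let $\rho<1/M$, and put $M_1=2M$. We have
$$\frac{|x^+|}{|x|}=\frac{1-y^+}{1-y}\cdot\frac{|z^+|}{|z|},$$
and the first factor is at most 2. So (3) gives $E\min(|x^+|/|x|,M_1)\ge1+1/M$. For small $\Lambda$, the variable $\bar X=\min(X,M_1)$ therefore has mean at least $1+1/M_1$.

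The function $t\mapsto t^{1-\mu}(N+t^2)^{-\mu}$ is increasing, and $t^{-\mu}\ge1-\mu t$. Hence
$$X(XY)^{-\mu}\ge\bar X\,[M_1(N+M_1^2)]^{-\mu}\ge\bar X-\mu M_1^2(N+M_1^2).$$
For small $\mu$, the expectation is at least $1+1/(2M_1)$.

Fix such a $\mu$, take $\gamma=\min\{c_1\mu/2,\,1/(2M_1)\}$, and let $\Lambda$ be small. ■

The next lemma joins the two stages.

**Lemma B.3** *Let $\rho$, $w$ and $\Lambda$ be as in Lemma B.1. Let $F$ be a function of the belief with values in $[0,2]$, let $\gamma>0$ be fixed, and let $h\ge\Lambda$. Suppose that, on $U_\rho$,*

- *$F\ge2h$ whenever $|z|\ge w$;*
- *$EF(\pi')\ge(1+\gamma)F(\pi)$ whenever $F(\pi)>h$ and $q\in O(\pi)$.*

*Then, under every optimal strategy, the expected time to leave $U_\rho$ is at most $C\,[w/\Lambda+\log(1/\Lambda)]/h$.*

PROOF: Choose $n\le C\log(1/\Lambda)$ with $2(1+\gamma)^{-n}\le\Lambda$. Start in $U_\rho$ with $|z|\ge w$. Stop when the belief leaves $U_\rho$, when $F\le h$, or after $n$ periods, whichever comes first. The stopped process $(1+\gamma)^{-t}F(\pi_t)$ is a submartingale. It starts at $2h$ or more, never exceeds 2, and ends at $h$ or less unless the belief has left $U_\rho$. So the belief leaves within $n$ periods with probability at least $h/2$.

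An *attempt* consists of waiting until the belief is outside $\Omega$, and then waiting at most $n$ more periods. Given the past, its expected length is at most $Cw/\Lambda+n$ by Lemma B.1, and it produces an exit from $U_\rho$ with probability at least $h/2$. Summing the geometric series over attempts gives the bound. ■

**Proposition B.1** *There is $\theta\in\,]0,1[$ such that, for all sufficiently small $\rho$ and $\Lambda$, the expected time to leave $U_\rho$ under any optimal strategy is at most $C\Lambda^{\theta-1}$.*

PROOF: Take $F=F_\mu$, $w=\Lambda^{1/5}$ and $h=w^{1-\mu}/4$. On $U_\rho$ we have $y+|x|^2\le1$ and $|x|\ge|z|/2$, so $|z|\ge w$ implies $F\ge2h$. If $F>h$ and $w$ is small, then $|x|^{1-3\mu}>w$, hence $|x|\ge w^2$, and Lemma B.2 applies. Lemma B.3 now gives the bound $Cw^\mu/\Lambda$. Put $\theta=\mu/5$. ■

## C The Curvature of the Value Function

In this appendix, constants depend only on the demand curves, $Q$ and $f$. Put $\epsilon=\delta/[(1-\delta)\sigma^2]$.

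**Proposition C.1** *There are $K,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and all $\Lambda,\tilde\pi\in[0,1]$, the function $u+KH$ is concave, and every $q\in O(\pi)$ satisfies*
$$|q-q^m(\pi)|\le\tfrac12|q^m(\pi)-\hat q|.$$

PROOF: Take $K\ge\|R\|$. Value iteration from 0 converges uniformly to $u$, and each iterate $g$ is an upper envelope of linear functions with coefficients bounded by $\|R\|$. We show that concavity of $g+KH$ is preserved.

For convex $g$, this property means that $g'$ is locally Lipschitz on $]0,1[$ with $0\le g''\le K/[\pi(1-\pi)]$ almost everywhere. The function $W(\pi)=g((1-\Lambda)\pi+\Lambda\tilde\pi)$ inherits the bound, because its argument $\pi_1$ satisfies $\pi_1(1-\pi_1)\ge(1-\Lambda)^2\pi(1-\pi)$.

Let $\widehat W(b_0,b_1)=(b_0+b_1)W(b_1/(b_0+b_1))$. Then
$$EW(\pi^+)=\Psi(\pi,d):=\int\widehat W(b_0,b_1)\,dt,\qquad b_0=(1-\pi)f(t),\quad b_1=\pi f(t-d).$$
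Use dots for derivatives along a line in the $(\pi,q)$-plane. The second derivative of the integrand is almost everywhere at most
$$K\frac{(b_0\dot b_1-b_1\dot b_0)^2}{b_0b_1(b_0+b_1)}+\widehat W_1\ddot b_1\ \le\ K\Big(\frac{\dot b_0^2}{b_0}+\frac{\dot b_1^2}{b_1}\Big)+\widehat W_1\ddot b_1 .$$
Here $\widehat W_1=W(\pi^+)+(1-\pi^+)W'(\pi^+)$ and $\ddot b_1=-2\dot\pi\dot d\,f'(t-d)+\pi\dot d^2f''(t-d)$. The bracket integrates to $\dot\pi^2/[\pi(1-\pi)]+\pi I_f\dot d^2$.

The factor $\widehat W_1$ is bounded by $K$, and is $K$-Lipschitz in the log-odds of $\pi^+$. It therefore differs from its value at $\pi^+=\pi$ by at most
$$K\min\Big\{\Big|\log\frac{f(t-d)}{f(t)}\Big|,\,2\Big\}\le4K\Big|1-\sqrt{f(t)/f(t-d)}\Big| .$$
As $\int f'=0$, the Cauchy–Schwarz inequality and (2) give $\big|\int\widehat W_1f'(t-d)\,dt\big|\le2KI_f|d|$. Finally, $|d|\le C/\sigma$ and $|\dot d|\le C|\dot q|/\sigma$. By Fubini's theorem, in the sense of distributions,
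$$\ddot\Psi\le\frac{K\dot\pi^2}{\pi(1-\pi)}+\frac{CK}{\sigma^2}(\dot\pi^2+\dot q^2). \tag{C.1}$$

We also have $\ddot R\le-\beta_0\dot q^2+C_1\dot\pi^2$ and $\ddot H=-\dot\pi^2/[\pi(1-\pi)]\le-4\dot\pi^2$. The second derivative of $(1-\delta)R+\delta\Psi+KH$ is thus at most
$$(1-\delta)\big[-\beta_0\dot q^2+(C_1-4K)\dot\pi^2+CK\epsilon(\dot\pi^2+\dot q^2)\big].$$
This is non-positive if $K\ge C_1$ and $\epsilon_0$ is small. Maximising a jointly concave function over $q$ gives a concave function of $\pi$, which completes the induction.

Now take $g=u$. Since $\int f'=0$, we have $\partial_d\Psi(\pi,0)=0$. So (C.1) with $\dot\pi=0$ gives $V(\pi,q)\le CK(q-\hat q)^2/\sigma^2$. Comparing $q\in O(\pi)$ with the myopic quantity yields
$$\beta_0(q-q^m(\pi))^2\le CK\epsilon\,(q-\hat q)^2 .$$
For small $\epsilon_0$, this gives $|q-q^m(\pi)|\le\frac13|q-\hat q|$. The triangle inequality completes the proof. ■

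## D The Slope of the Optimal Policy

**Proposition D.1** *Let the noise be normal, and let (10) hold with $\epsilon_0$ sufficiently small. Then $a$ in (12) is real. For $0<\kappa\le1$,*
$$E|z'/z|^\kappa\to\mathcal M(\kappa)\qquad\text{as } z\to0 \text{ and } \Lambda/z\to0,$$
*uniformly over optimal quantities. The value $\Lambda=0$ is allowed.*

PROOF: Take sequences $z_n\to0$ and $\Lambda_n$ with $\Lambda_n/z_n\to0$. Let $u_n$ be the value functions, put $h_n=|z_n|$, and define
$$v_n(t)=h_n^{-2}\big[u_n(\hat\pi+h_nt)-u_n(\hat\pi)-u_n'(\hat\pi)h_nt\big].$$
Each $v_n$ is convex. By Proposition C.1, $0\le v_n(t)\le K_1t^2$ for any $K_1\ge K/[\hat\pi(1-\hat\pi)]$. Write $\hat\beta=\beta(\hat\pi)$, and fix such a $K_1$ with $K_1>\Delta\alpha^2/(2\hat\beta)$. Along a subsequence, $v_n$ converges locally uniformly to some $v$.

Put $q=\hat q+h_ne$. The mean of $z'$ is affine in $z$ and independent of $q$. By (9), the Bellman equation therefore reads
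$$v_n(t)+\ell_n(t)=\max_e\big\{(1-\delta)\big[-\Delta\alpha\,te-\beta(\hat\pi+h_nt)e^2\big]+\delta Ev_n(z'/h_n)\big\},$$
where $\ell_n$ is affine. By Proposition C.1, the maximisers satisfy $|e|\le C|t|$.

Let $b=\hat\pi(1-\hat\pi)\Delta\beta/\sigma$. Given the state, the log-odds change by $d\xi\pm d^2/2$. So, for bounded $t$ and $e$, the variable $z'/h_n$ converges to $t-be\xi$ and has bounded fourth moments. Passing to the limit,
$$v(t)+\ell(t)=(\mathcal Tv)(t):=\max_{e\in\mathbb R}\big\{(1-\delta)[-\Delta\alpha\,te-\hat\beta e^2]+\delta Ev(t-be\xi)\big\},$$
with $\ell$ affine, and limits of maximisers are maximisers. Both $v$ and $\mathcal Tv$ lie between 0 and $Ct^2$, so $\ell=0$.

The operator $\mathcal T$ is monotone. For $\delta\lambda b^2<\hat\beta$, it maps $(1-\delta)\lambda t^2$ to $(1-\delta)\mathcal R(\lambda)t^2$, where
$$\mathcal R(\lambda)=\delta\lambda+\frac{\Delta\alpha^2}{4(\hat\beta-\delta\lambda b^2)} .$$
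Let $\lambda_1=K_1/(1-\delta)$. For small $\epsilon_0$, (10) gives $\delta\lambda_1b^2\le\hat\beta/2$, and hence $\mathcal R(\lambda_1)<\lambda_1$. On $[0,\lambda_1]$ the function $\mathcal R$ is increasing and convex, with $\mathcal R(0)>0$. It thus has a unique fixed point $\lambda$ there, and the iterates from both end-points converge to it.

Iterating $\mathcal T$ on the inequality $0\le v\le K_1t^2$ shows that $v(t)=(1-\delta)\lambda t^2$. The unique maximiser is then $e=-at/b$, where
$$a=\frac{b\,\Delta\alpha}{2(\hat\beta-\delta\lambda b^2)}\le2a_0 .$$
The equation $\mathcal R(\lambda)=\lambda$ becomes $a=a_0[1+\delta a^2/(1-\delta)]$. Together with $a\le2a_0$, this identifies $a$ with the number in (12).

Taking $t=\pm1$, we conclude that $z'/z_n\to1+a\xi$ with bounded fourth moments. The limit does not depend on the subsequence or on the choice of optimal quantities, which proves the proposition. ■
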